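\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{assumptions}[theorem]{Assumptions}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hpi}{\widehat{\pi}}
\newcommand{\hu}{\widehat{u}}
\newcommand{\tpsi}{\widetilde{\psi}}
\newcommand{\tU}{\widetilde{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\avg}{avg}

\title{Nonreversible Langevin Samplers with Strong Drift:\\
Uniform Ergodicity, Bias and Variance of Splitting Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

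\begin{document}
\maketitle

\begin{abstract}
Adding a nonreversible drift of strength $\beta$ to a Langevin diffusion reduces the
variance of its time averages. Duncan, Pavliotis and Zygalakis simulate such a diffusion
by alternating a deterministic integrator with a Metropolis step of size $h$. They prove
geometric ergodicity on $\R^d$ for each fixed scheme, and estimate its bias and variance
on the torus for fixed $\beta$. We prove geometric ergodicity on $\R^d$ with constants
that are uniform in both the step size and the deterministic map. The map need not be
continuous or close to the identity. For MALA combined with a Runge--Kutta method of
order $r$, under growth conditions on the target and the drift, we deduce that the bias
is $O(\beta^{r+1}h^r)$ in weighted total variation. We also identify its leading term and
estimate the asymptotic variance, for measurable observables and uniformly for $\beta$ up
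to a multiple of $h^{-r/(r+1)}$. A Gaussian example shows that this range and this order
of bias are sharp. Symplectic methods do better: their bias is $O((\beta h)^r)$ for all
$\beta\le h^{-1+\delta}$, where $\delta>0$ is arbitrary.
\end{abstract}

\section{Introduction}

Many problems in statistics and molecular simulation reduce to evaluating
$\pi(f)=\int f(x)\pi(x)\,dx$ for a density $\pi\propto e^{-U}$ on $\R^d$ with unknown
normalising constant. One way to do so is to average $f$ along a trajectory of
\begin{equation}\label{eq:sde}
dX_t=\bigl(-\nabla U(X_t)+\beta\gamma(X_t)\bigr)\,dt+\sqrt2\,dW_t,
\qquad \nabla\cdot(\pi\gamma)=0,\quad\beta\ge0 .
\end{equation}
The law $\pi$ is invariant for every $\beta$, and the asymptotic variance
$\sigma^2_\beta(f)$ of the time average is never larger than at $\beta=0$
\cite{RS,DLP}. The gain is greatest for large $\beta$, which is also when
\eqref{eq:sde} is hardest to simulate.

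Duncan, Pavliotis and Zygalakis \cite{DPZ} analysed the Lie--Trotter scheme with
transition kernel
\begin{equation}\label{eq:lie}
\hP(x,\cdot)=P(\Phi(x),\cdot).
\end{equation}
Here $P$ is a Metropolis--Hastings kernel with step size $h$, and $\Phi$ approximates the
flow of $\dot x=\gamma(x)$ over the time $\tau=\beta h$. Their Theorem 3.2 shows that
$\hP$ is geometrically ergodic when $P$ has a Lyapunov function that $\Phi$ does not
increase too much. It does not control the dependence of the constants on $h$ or $\Phi$.
Its application to the Metropolis-adjusted Langevin algorithm (MALA) assumes that
$|\Phi(x)|-|x|\to0$ at infinity, which in general excludes the usual drift
$\gamma=J\nabla U$, $J=-J^\top$. A rate uniform in $h$, and the resulting expansions of
the bias and variance, are obtained on the torus, for fixed $\beta$ and smooth observables
\cite[Theorems C.3, 5.1 and 5.4]{DPZ}. For tuning, the authors propose the rule that a
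method of order $r$ has bias of size $\beta^{r+1}h^r$. They point out that this rule is
only a heuristic when $\beta$ grows as $h\to0$.

For MALA alone, a rate uniform in $h$ on $\R^d$ was proved by Durmus and Moulines
\cite{DM}, following Bou-Rabee and Hairer \cite{BH}. These proofs, and that of
\cite[Theorem C.3]{DPZ}, rest on comparison with an Euler scheme or a diffusion. Applied
to \eqref{eq:lie}, such comparisons give constants that deteriorate with $\beta$. The
regime of large $\beta$ was studied by Lu and Spiliopoulos \cite{LS}. They prove that a
multiscale Euler scheme converges to the averaged diffusion on a graph, under a
restriction that reads $\tau^{3/2}\ll h$ in our notation. More recently, Zhu, Marzouk,
Spiliopoulos and Zhang \cite{ZMSZ} optimised $J$ for the unadjusted algorithm by balancing
a spectral criterion against a proxy for the discretisation error. We know of no earlier
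bound on the convergence rate, bias or variance of \eqref{eq:lie} for non-Gaussian targets
that remains valid as $\beta\to\infty$.

Our approach replaces the comparison of trajectories by Nash's method for heat kernel
bounds \cite{Nash,FS}, whose suitability for divergence-free drifts is classical in
continuous time \cite{Osada}. It has to be adapted here to a kernel with atoms, and to a
map that preserves no given measure and is controlled only by one-sided bounds. The
contributions of this paper are
\begin{enumerate}
\item geometric ergodicity of \eqref{eq:lie} on $\R^d$, uniformly in $h$, $P$ and $\Phi$
(Theorem \ref{thm:main}), covering MALA with $\gamma=J\nabla U$ and growing $\beta$;
\item a proof of the rule $\beta^{r+1}h^r$ in weighted total variation, with the leading
term of the bias and a remainder uniform in $\beta$ (Theorem \ref{thm:bias});
\item a proof that symplectic methods improve on this rule by a factor $\beta$, and remain
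uniformly ergodic almost up to $\beta=1/h$ (Theorem \ref{thm:symp});
\item an error bound for the asymptotic variance, uniform in $\beta$, for measurable
observables of polynomial growth (Theorem \ref{thm:var}).
\end{enumerate}

Section \ref{sec:known} collects known facts about \eqref{eq:sde}. The ergodicity results
are stated in Section \ref{sec:erg}, and the bias and variance estimates in Section
\ref{sec:bv}. Section \ref{sec:gauss} examines their sharpness for Gaussian targets. The
proofs are in Section \ref{sec:proofs} and two appendices, and Section \ref{sec:disc}
discusses what remains open.

\section{Properties of overdamped Langevin diffusions}\label{sec:known}

For a signed measure $\sigma$ we write $\|\sigma\|_V=\int V\,d|\sigma|$, and
$\|\sigma\|_{TV}$ when $V=1$. The image of $\sigma$ under $\Phi$ is $\Phi_\#\sigma$. The
inner product and norm of $L^2(\pi)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and
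$\bar f=f-\pi(f)$. Positive constants $c,C$, and those implied by $O(\cdot)$, may change
from line to line but never depend on $h$ or $\beta$.

The following assumptions are used for the results on MALA. Theorem \ref{thm:main} does
not need them.

\begin{assumptions}\label{ass:U}
The function $U\ge1$ and the vector field $\gamma$ are smooth, and each of their
derivatives grows at most polynomially. Moreover:
\begin{enumerate}
\item $\nabla^2U$ is bounded, and $\nabla^2U\ge m_0I$ outside a ball, for some $m_0>0$;
\item $\gamma$ is globally Lipschitz, $\nabla\cdot\gamma=0$ and $\gamma\cdot\nabla U=0$.
\end{enumerate}
\end{assumptions}

Then $U$ is comparable to $1+|x|^2$, and
$\mu_*:=\liminf_{|x|\to\infty}|\nabla U|^2/U$ is positive. The flow $\varphi_t$ of
$\gamma$ preserves $U$ and $\pi$. The second condition holds for the three families of
drifts considered in \cite{DPZ}, namely $J\nabla U$, $J\nabla\pi^\alpha$ with $\alpha>0$,
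and $\Psi(\pi)J\nabla U$ with $\Psi\in C_c^\infty(0,\infty)$. The generator of
\eqref{eq:sde} is $\cL=\cS+\beta\cA$, where $\cS=\Delta-\nabla U\cdot\nabla$ is
self-adjoint in $L^2(\pi)$ and $\cA=\gamma\cdot\nabla$ is antisymmetric.

\begin{prop}\label{prop:known}
Under Assumptions \ref{ass:U} the following hold.
\begin{enumerate}
\item[(i)] There is $\lambda_0>0$ such that $\lambda_0\|\bar f\|^2\le\|\nabla f\|^2$, and
hence $\|e^{t\cS}\bar f\|\le e^{-\lambda_0t}\|\bar f\|$.
\item[(ii)] $C_c^\infty(\R^d)$ is a core for $\cL$ in $L^2(\pi)$. Since
$\langle f,-\cL f\rangle=\|\nabla f\|^2$, it follows that
$\|(-\cL)^{-1}\bar f\|\le\lambda_0^{-1}\|\bar f\|$ for every $\beta$.
\item[(iii)] For $f\in L^2(\pi)$ and $h\le1$,
$|\nabla e^{h\cS}f|^2\le Ch^{-1}\bigl(e^{h\cS}(f^2)-(e^{h\cS}f)^2\bigr)$.
\item[(iv)] Let $G$ be the density of $\mathcal N(0,2hI)$, and let
$\Upsilon=\frac14|\nabla U|^2-\frac12\Delta U$. The transition density of $e^{h\cS}$ is
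\[
e^{(U(x)-U(y))/2}\,G(x-y)\,\mathbb E\exp\Bigl(-\int_0^h\Upsilon(Z_t)\,dt\Bigr),
\]
where $Z$ is the bridge of $\sqrt2\,W$ from $x$ to $y$ in time $h$.
\end{enumerate}
\end{prop}

For (i) see \cite{BBCG}, for (ii) \cite[Proposition 2.2]{DPZ}, and for (iii)
\cite[Theorem 4.7.2]{BGL}. Part (iv) is Girsanov's formula combined with It\^o's formula
for $U$. We normalise the asymptotic variance as
$\sigma_\beta^2(f)=2\langle\bar f,(-\cL)^{-1}\bar f\rangle$.

\section{Uniform geometric ergodicity of the splitting scheme on $\R^d$}\label{sec:erg}

We first consider a general Markov kernel $P$ and a Borel map $\Phi:\R^d\to\R^d$. Fix the
following \emph{data}: a positive continuous probability density $\pi$; a continuous
function $V_0\ge1$ with compact sublevel sets; numbers $\kappa\ge1$, $a>a'\ge0$ and $b>0$;
and a number $M_K\ge1$ for each compact set $K$.

\begin{assumptions}\label{ass:main}
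There are Borel functions $V$ and $F$, with $V_0\le V\le\kappa V_0$, such that the
following hold for every compact $K$.
\begin{enumerate}
\item $P$ is reversible with respect to $\pi$, and
$P(x,dy)\ge M_K^{-1}h^{-d/2}\one_{\{|y-x|\le\sqrt h\}}\,dy$ for $x\in K$.
\item $PV\le(1-ah)V+bh$ and $V\circ\Phi\le(1+a'h)V+bh$ on $\R^d$.
\item The measure $m=F\pi$ satisfies
\begin{equation}\label{eq:compress}
m\bigl(K\cap\Phi^{-1}(A)\bigr)\le(1+M_Kh)\,m(A)\qquad\text{for all Borel sets }A,
\end{equation}
and on $K$ we have $M_K^{-1}\le F\le M_K$, $|PF-F|\le M_Kh$ and $P(FV)\le FV+M_Kh$.
\end{enumerate}
\end{assumptions}

Condition 1 holds for MALA and for random walk proposals $\mathcal N(x,2hI)$ with the
Metropolis or Barker rule, whenever $\log\pi$ is $C^1$. Condition 2 is the Lyapunov
hypothesis of \cite[Assumptions 3.1]{DPZ}, with constants scaled as a uniform result
requires. In condition 3 one may think of $F=1$, in which case it only says that $\Phi$
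locally compresses $\pi$ by a factor of at most $1+O(h)$. A nonconstant $F$ is needed only
for Theorem \ref{thm:symp}. The following is our main result.

\begin{theorem}\label{thm:main}
There are $h_0,C,\lambda>0$, depending only on the data, with the following property. If
$h\le h_0$ and $(h,P,\Phi)$ satisfies Assumptions \ref{ass:main}, then $\hP$ has a unique
invariant probability measure $\hpi$. It satisfies $\hpi(V_0)\le C$ and
\begin{equation}\label{eq:erg}
\|\hP^n(x,\cdot)-\hpi\|_{V_0}\le CV_0(x)\,e^{-\lambda nh},\qquad x\in\R^d,\ n\ge0 .
\end{equation}
Furthermore, for every probability measure $\mu$ with $\mu(V_0)<\infty$,
\begin{equation}\label{eq:pert}
\|\hpi-\mu\|_{V_0}\le Ch^{-1}\|\mu\hP-\mu\|_{V_0}.
\end{equation}
\end{theorem}

\begin{remark}
The proof uses conditions 1 and 3 only inside one ball, which is determined by
$V_0,\kappa,a,a'$ and $b$. For smooth $\pi$, a fixed smooth drift and a smooth consistent
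integrator, $\Phi$ is $O(h)$-close to the identity in $C^1$ on this ball, so condition 3
is automatic. The theorem also allows $\Phi$ to move points by a distance of order one.
\end{remark}

From now on, except in the proof of Theorem \ref{thm:main}, $P$ is the MALA kernel with
proposal $\mathcal N(x-h\nabla U(x),2hI)$. The map $\Phi=\Phi_\tau$ is one step of size
$\tau=\beta h$ of a fixed Runge--Kutta method, explicit or implicit, for
$\dot x=\gamma(x)$. We write
\[
\eps_k=\beta^{k+1}h^k=\tau^{k+1}/h .
\]

\begin{assumptions}\label{ass:RK}
For some integer $s\ge1$, the method has order at least $s$, and
$|\nabla^k\gamma|\le CU^{(1-k)/2}$ for $0\le k\le s$.
\end{assumptions}

For $s=1$ the bound on $\gamma$ follows from Assumptions \ref{ass:U}. This covers
$\gamma=J\nabla U$ for logistic regression with a Gaussian prior. The bound holds for
every $s$ for the other two families of drifts, and also for $J\nabla U$ if
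\begin{equation}\label{eq:symbol}
|\nabla^kU|\le C_kU^{1-k/2}\qquad\text{for all }k\ge0 .
\end{equation}
By Lemma \ref{lem:RK}, there is $C_*>0$ such that
$U\circ\Phi_\tau\le(1+C_*\tau^{s+1})U$ for all sufficiently small $\tau$. We fix any such
constant.

\begin{corollary}[MALA with a strong drift]\label{cor:mala}
Let Assumptions \ref{ass:U} and \ref{ass:RK} hold, and let $p\ge1$ and
$0<\eps_*<\mu_*/C_*$. There are $h_0,C,\lambda>0$ such that the conclusions of Theorem
\ref{thm:main} hold with $V_0=U^p$ whenever
\begin{equation}\label{eq:range}
h\le h_0\qquad\text{and}\qquad\beta^{s+1}h^s\le\eps_* .
\end{equation}
\end{corollary}

\section{Asymptotic bias and variance estimates for the splitting scheme}\label{sec:bv}

\subsection{Asymptotic bias of Runge--Kutta methods}

Let $w_\tau$ be the density of $(\Phi_\tau)_\#\pi$ with respect to $\pi$. Let $r\ge s$ be
an integer such that
\begin{equation}\label{eq:order}
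\partial_\tau^kw_\tau\big|_{\tau=0}=0\quad\text{for }1\le k\le r,
\qquad\text{and put}\qquad
g_r=\frac{1}{(r+1)!}\,\partial_\tau^{r+1}w_\tau\big|_{\tau=0}.
\end{equation}
Condition \eqref{eq:order} holds whenever $\Phi_\tau$ agrees locally with a
$\pi$-preserving map up to $O(\tau^{r+1})$, as one sees by integrating against a test
function. In particular it holds if the method has order $r$. It also holds under the
hypothesis of \cite[Theorem 5.1]{DPZ}, that the modified vector field
$\gamma+\tau f_1+\tau^2f_2+\cdots$ satisfies $\nabla\cdot(\pi f_j)=0$ for $j<r$. The
principle that the bias is governed by the deterministic integrator alone goes back to
\cite{BO,AVZ}. Put
\[
\eta=h+\beta h+\beta^{s+1}h^s .
\]

\begin{theorem}\label{thm:bias}
In the setting of Corollary \ref{cor:mala}, suppose that \eqref{eq:order} holds. There are
$h_0$ and $C$ such that, in the range \eqref{eq:range},
\[
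\|\hpi-\pi\|_{U^p}\le C\beta^{r+1}h^r ,
\]
and, for every measurable $f$ with $|f|\le U^p$,
\begin{equation}\label{eq:biasexp}
\Bigl|\hpi(f)-\pi(f)-\beta^{r+1}h^r\bigl\langle g_r,(-\cL)^{-1}\bar f\bigr\rangle\Bigr|
\le C\beta^{r+1}h^r\,\eta .
\end{equation}
\end{theorem}

For fixed $\beta$ the remainder is $O(h^{r+1})$. This is the order obtained in \cite{DPZ}
for smooth observables on the torus.

\subsection{Asymptotic bias of symplectic methods}

A Runge--Kutta method is symplectic if its coefficients satisfy
$b_ia_{ij}+b_ja_{ji}=b_ib_j$. Examples are the implicit midpoint rule and the other
Gauss--Legendre methods. For $\gamma=J\nabla U$, such a method nearly preserves the Gibbs
measure of a modified potential, so its errors do not accumulate from step to step.
Structure-preserving splittings have been used for a similar reason to compute effective
diffusivities \cite{PSZ,WXZ}.

\begin{theorem}\label{thm:symp}
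Let Assumptions \ref{ass:U} and \eqref{eq:symbol} hold with $\gamma=J\nabla U$, where $J$
is a constant skew-symmetric matrix. Let the method be symplectic and of order $r$. For
all $p\ge1$ and $\delta>0$ there are $h_0,C,\lambda>0$ such that, whenever $h\le h_0$ and
$\beta\le h^{-1+\delta}$, the conclusions of Theorem \ref{thm:main} hold with $V_0=U^p$,
and
\[
\|\hpi-\pi\|_{U^p}\le C(\beta h)^r .
\]
\end{theorem}

For instance, suppose that a bias of order $h$ is tolerated and that $r=s=4$. Theorem
\ref{thm:bias} justifies the choice $\beta\asymp h^{-3/5}$ suggested in \cite{DPZ}, while
Theorem \ref{thm:symp} permits $\beta\asymp h^{-3/4}$.

\subsection{Asymptotic variance}

For the chain $(X_k)$ with kernel $\hP$ started from $\hpi$, define
\[
\widehat\sigma^2(f)=\lim_{N\to\infty}\frac hN\operatorname{Var}\sum_{k=0}^{N-1}f(X_k).
\]

\begin{theorem}\label{thm:var}
In the setting of Corollary \ref{cor:mala} there are $h_0$ and $C$ such that, in the range
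\eqref{eq:range} and for every measurable $f$ with $|f|\le U^p$,
\[
|\widehat\sigma^2(f)-\sigma_\beta^2(f)|\le C\bigl(h+\beta h+\beta^{s+1}h^s\bigr).
\]
\end{theorem}

If $h\to0$ and $\beta\to\infty$ with $\beta^{s+1}h^s\to0$, then both the bias and
$\widehat\sigma^2(f)-\sigma^2_\beta(f)$ tend to zero. The scheme therefore attains the
whole variance reduction of the strong drift limit studied in \cite{DLP}.

\section{Gaussian target distributions}\label{sec:gauss}

Let $U=1+|x|^2/2$ on $\R^2\simeq\mathbb C$ and $\gamma(x)=ix$, as in the example of
\cite[Section 6]{DPZ}, but with MALA for the reversible step. The map $\Phi_\tau$ is
multiplication by $\mathcal R(i\tau)$, where $\mathcal R$ is the stability function of the
method.

\begin{prop}\label{prop:gauss}
Suppose that the method has order $r$, and that
$|\mathcal R(i\tau)|^2=1+c_*\tau^{r+1}+O(\tau^{r+2})$ with $c_*>0$.
\begin{enumerate}
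\item[(i)] Corollary \ref{cor:mala} holds with $s=r$ for every $\eps_*<2/c_*$, and in the
range \eqref{eq:range} we have $\hpi(U)-\pi(U)=\frac12c_*\eps_r(1+O(\eta))$.
\item[(ii)] If $\eps_r$ has a fixed value larger than $2/c_*$ and $h$ is small, then the
chain started from any sufficiently distant point tends to infinity with positive
probability.
\end{enumerate}
\end{prop}

\begin{proof}
Put $\varrho=|\mathcal R(i\tau)|^2$. We have $\mu_*=2$ and $U\circ\Phi\le\varrho U$ for
small $\tau$, so any $C_*>c_*$ may be used. Moreover
$w_\tau=\varrho^{-1}\exp((1-\varrho^{-1})|x|^2/2)$, which gives $g_r=c_*\bar U$ with
$\bar U=|x|^2/2-1$. Since $-\cL\bar U=2\bar U$ and $\|\bar U\|=1$, part (i) follows from
\eqref{eq:biasexp}.

For (ii), whether or not the proposal is accepted,
$|X_{n+1}|\ge\varkappa|X_n|-\sqrt{2h}\,|\xi_n|$. Here the $\xi_n$ are the standard normal
vectors driving the proposals, and
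$\varkappa=\sqrt\varrho\,(1-h)=1+(c_*\eps_r/2-1)h+o(h)>1$. Hence
$|X_n|\ge\varkappa^n\bigl(|X_0|-\sqrt{2h}\sum_{j\ge0}\varkappa^{-j-1}|\xi_j|\bigr)$, and
the series converges almost surely.
\end{proof}

For Euler's method, Corollary \ref{cor:mala} thus reaches the exact stability threshold
$\beta^2h=2$. In particular, Theorem \ref{thm:symp} is false for general Runge--Kutta
methods.

\begin{remark}
Condition 3 cannot be dropped from Theorem \ref{thm:main}. Take MALA for $U=1+|x|^2/2$ on
$\R^3$, with $V=U$, and let $\Phi(x)=(\pm|x|,0,0)$, where the sign is that of $x_1$.
Conditions 1 and 2 hold, as do the hypotheses of \cite[Theorem 3.2]{DPZ}. Start from $\pi$
conditioned on $x_1>0$, or on $x_1<0$. By rotational symmetry of $P$, the process $|X_n|$
is stationary. The first coordinate can change sign only if
$\sqrt{2h}\,|\xi_n|\ge(1-h)|X_n|$, which has probability $O(h^{3/2})$. For each fixed $T$,
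the distance between the two laws at step $\lfloor T/h\rfloor$ therefore tends to $2$ as
$h\to0$. This rules out \eqref{eq:erg} with uniform constants.
\end{remark}

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Ergodicity of the splitting scheme}

Until the end of the proof of Theorem \ref{thm:main}, constants depend only on the data,
and $h\le\min(1/2,1/a)$. With $a_0=a-a'$, condition 2 gives
\begin{equation}\label{eq:drift}
\hP V\le(1-a_0h)V+2bh .
\end{equation}
It also shows that $\Phi$ maps each compact set into a compact set that depends only on
the first set and the data. Put
\[
n_0=\lceil1/h\rceil,\quad q_0=e^{-2a_0},\quad b_0=2b/a_0,\quad R_0=4b_0/(1-q_0),\quad
K_0=\{V_0\le R_0\}.
\]
For the chain started at a point of $K_0$, let $\mu_n$ be the law of $Y_n=\Phi(X_n)$. Then
$X_{n+1}$ has law $\mu_nP$, and $\mu_{n+1}=\Phi_\#(\mu_nP)$.

For a closed ball $B$, let $B_j$ be its closed $j$-neighbourhood. We write $|A|$ for
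Lebesgue measure and $\avg_w$ for the average over $|w|\le\sqrt h$. For such $w$, the set
of points within $\sqrt h$ of both $x$ and $x+w$ contains a ball of radius $\sqrt h/2$.
Condition 1 therefore gives, for every Borel function $\Psi\ge0$,
\begin{equation}\label{eq:pair}
\int_{B_2}\pi(dz)\iint\Psi(x,y)\,P(z,dx)P(z,dy)\ \ge\ c_B\avg_w\int_{B_1}\Psi(x,x+w)\,dx .
\end{equation}

We show first that a fixed fraction of $\mu_n$ spreads over a set of fixed volume, and then
that $\mu_n$ is bounded below on most of a ball.

\begin{lemma}\label{lem:spread}
There are a closed ball $B$ and $\theta\in(0,1)$, depending only on the data, with the
following property. For every starting point in $K_0$ and every $n_0\le n\le2n_0$, there
is a Borel set $A_n\subset B$ such that $|A_n|\ge\theta$ and $\mu_n\ge\theta\one_{A_n}m$.
\end{lemma}

\begin{proof}
By condition 1, the law of $X_1$ dominates $c\,\upsilon$, where $\upsilon$ is the uniform
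law on the ball of radius $\sqrt h$ about $\Phi(X_0)$. This ball lies in a fixed compact
set $K_1$. Start the sequence $X_1,Y_1,X_2,Y_2,\dots$ from $X_1\sim\upsilon$. At each
transition the conditional mean of $V$ grows by a factor of at most $1+(a'+b)h$. By the
maximal inequality for nonnegative supermartingales, there is a fixed ball $B\supset K_1$
that contains the whole sequence up to $Y_{2n_0}$ with probability at least $1/2$.

Kill the sequence when it leaves $B$. If $u$ is supported in $B$, then \eqref{eq:compress}
and the Cauchy--Schwarz inequality give
$|m(u\,f\circ\Phi)|^2\le(1+M_Bh)\,m(u^2)\,m(f^2)$. Thus $\Phi_\#(um)$ has an $m$-density
whose squared $L^2(m)$ norm is at most $(1+M_Bh)\,m(u^2)$. By reversibility, $(um)P$ has
$m$-density $P(uF)/F$. It follows that the law of $Y_n$ on the event of survival has the
form $u_nm$, where $u_n$ is supported in $B$ and
\[
\mu_n\ge c\,u_nm,\qquad\tfrac12\le m(u_n)\le1,\qquad1\le n\le2n_0 .
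\]
Put $z_n=m(u_n^2)$, so that $z_1\le Ch^{-d/2}$. Since $PF\le(1+Ch)F$ on $B_2$ and
$\pi(P(u_n^2F))=z_n$,
\begin{equation}\label{eq:zrec}
z_{n+1}\le(1+Ch)\int_{B_2}\frac{P(u_nF)^2}{PF}\,d\pi\le(1+Ch)(z_n-D_n),
\end{equation}
where
\[
D_n=\int_{B_2}\frac{\pi(dz)}{2PF(z)}\iint\bigl(u_n(x)-u_n(y)\bigr)^2F(x)F(y)\,P(z,dx)P(z,dy).
\]
In particular $z_n\le Ch^{-d/2}$ for $n\le2n_0$. By \eqref{eq:pair}, and since $u_n$
vanishes outside $B$,
\[
D_n\ge c\avg_w\|u_n-u_n(\cdot+w)\|_{L^2(dx)}^2 .
\]

For an integer $k\ge1$, put $u_n^{(k)}=\avg_wu_n(\cdot+kw)$. The triangle inequality gives
$\|u_n-u_n^{(k)}\|_{L^2(dx)}^2\le Ck^2D_n$, and Young's inequality gives
$\|u_n^{(k)}\|_{L^2(dx)}^2\le C(k\sqrt h)^{-d}$. Hence
\[
z_n\le C_1k^2D_n+C_1(k\sqrt h)^{-d}.
\]
Take the least $k$ for which the last term is at most $z_n/2$. As $z_n\le Ch^{-d/2}$, this
$k$ is at most $Ch^{-1/2}z_n^{-1/d}$, and so $D_n\ge chz_n^{1+2/d}$. Inserting this in
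\eqref{eq:zrec} and using $(1-t)^{-2/d}\ge1+2t/d$, we find
\[
z_{n+1}^{-2/d}\ge(1+Ch)^{-2/d}\bigl(z_n^{-2/d}+ch\bigr).
\]
Therefore $z_n^{-2/d}\ge c(n-1)h$ for $n\le2n_0$, and $z_n\le C$ for $n_0\le n\le2n_0$.
Finally, let $A_n=\{u_n\ge1/(4m(B))\}$. Then
$\frac12\le m(u_n)\le\frac14+(z_n\,m(A_n))^{1/2}$, so that $|A_n|\ge c$.
\end{proof}

\begin{lemma}\label{lem:overlap}
There are $h_0,\alpha_0>0$, depending only on the data, such that
\[
\|\hP^{2n_0}(x,\cdot)-\hP^{2n_0}(x',\cdot)\|_{TV}\le2(1-\alpha_0)
\qquad\text{for }h\le h_0\text{ and }x,x'\in K_0 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: an almost invariant measure with compact support.} Let $B$ be as in Lemma
\ref{lem:spread}, and put
\[
R=1+\kappa\max_{B_2}V_0,\qquad K=\{V_0\le R\},\qquad\chi=(R-V)_+F,\qquad\nu=\chi\pi .
\]
Then $R-V\ge1$ on $B_2$, while $\chi$ is bounded by $C$ and vanishes outside $K$. The
measure $\nu P$ has $\pi$-density $P\chi\ge0$, and on $K$
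\[
P\chi\ge R\,PF-P(FV)\ge(R-V)F-Ch .
\]
Thus $\nu P\ge\nu-Ch\pi$. Next, condition 2 gives
$(R-V)_+\le\one_K\bigl((R-V\circ\Phi)_++Ch\bigr)$. If $K'$ is a fixed compact set
containing $\Phi(K)$, then \eqref{eq:compress} yields
$\Phi_\#\nu\le(1+Ch)(\nu+Ch\one_{K'}m)$. The measures $\nu$, $\nu P$ and $\Phi_\#\nu$ have
equal mass, so these one-sided bounds imply
$\|\nu P-\nu\|_{TV}+\|\Phi_\#\nu-\nu\|_{TV}\le Ch$. Consequently
\begin{equation}\label{eq:nu}
\|\Phi_\#(\nu P)-\nu\|_{TV}\le Ch .
\end{equation}

\emph{Step 2: a bounded logarithmic functional.} Let $\Lambda\ge1$ be a parameter, to be
chosen later, and let $\delta=e^{-\Lambda}$. The constants $c,C$ below do not depend on
$\Lambda$. The function
\[
\ell(v)=\log\frac{v+\delta}{\delta(v+1)},\qquad v\ge0,
\]
is concave and increases from $0$ to $\Lambda$. For finite measures $\mu$ and $\nu'$, put
$I(\mu|\nu')=\int\ell(d\mu/d\nu')\,d\nu'$, where $d\mu/d\nu'$ is the density of the
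absolutely continuous part. For $u\ge0$, the map $t\mapsto t\ell(u/t)$ has derivative in
$[0,\Lambda]$. Hence
\begin{equation}\label{eq:lip}
|I(\mu|\nu')-I(\mu|\nu'')|\le\Lambda\|\nu'-\nu''\|_{TV}.
\end{equation}
By Jensen's inequality and the monotonicity of $\ell$, applying the same Markov kernel or
map to both arguments cannot decrease $I$. For $P$ we quantify the increase. Let
$v_n=d\mu_n/d\nu$ and
$\Gamma(v,v')=\ell(\frac{v+v'}2)-\frac12(\ell(v)+\ell(v'))\ge0$. Apply Jensen's inequality
to the average of $v_n$ at two independent points with law $\chi(x)P(z,dx)/P\chi(z)$. This
gives
\begin{equation}\label{eq:gain}
\begin{aligned}
I(\mu_nP|\nu P)&\ge\int\ell\Bigl(\frac{P(v_n\chi)}{P\chi}\Bigr)P\chi\,d\pi\\
&\ge I(\mu_n|\nu)+\int_{B_2}\frac{\pi(dz)}{P\chi(z)}
\iint\Gamma\bigl(v_n(x),v_n(y)\bigr)\chi(x)\chi(y)\,P(z,dx)P(z,dy).
\end{aligned}
\end{equation}

Put $l(v)=\log(\delta+\min(v,1))$. We claim that
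\begin{equation}\label{eq:gap}
\Gamma(v,v')\ge c\,\iota^2,\qquad\text{where }\iota=\min(|l(v)-l(v')|,1).
\end{equation}
We may suppose that $v<v'$ and $\iota>0$. The formula
$\Gamma(v,v')=\frac12\int_v^{v'}\min(t-v,v'-t)\,|\ell''(t)|\,dt$ shows that $\Gamma$
decreases when the interval shrinks. So we may also suppose that $v'\le1$ and
$l(v')-l(v)=\iota$. For $t\le1$ we have
$|\ell''(t)|=(t+\delta)^{-2}-(t+1)^{-2}\ge\frac7{16}(t+\delta)^{-2}$. Thus
$\Gamma\ge c(v'-v)^2/(v'+\delta)^2=c(1-e^{-\iota})^2$, which proves \eqref{eq:gap}.

Write $l_n=l\circ v_n$ and
\[
\mathcal G_n=\avg_w\int_B\min\bigl(|l_n(y+w)-l_n(y)|,1\bigr)^2\,dy .
\]
By \eqref{eq:nu} and \eqref{eq:lip},
\[
I(\mu_{n+1}|\nu)\ge I\bigl(\Phi_\#(\mu_nP)\,\big|\,\Phi_\#(\nu P)\bigr)-C\Lambda h
\ge I(\mu_nP|\nu P)-C\Lambda h .
\]
By \eqref{eq:gain}, \eqref{eq:gap} and \eqref{eq:pair}, the right side is at least
$I(\mu_n|\nu)+c\,\mathcal G_n-C\Lambda h$. Since $0\le I(\cdot|\nu)\le C\Lambda$, summation
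gives $\sum_{n=n_0}^{2n_0-1}\mathcal G_n\le C\Lambda$. Mark the quantities belonging to the
starting point $x'$ with a prime. There is then an index $n\in[n_0,2n_0)$ such that
\begin{equation}\label{eq:good}
\mathcal G_n+\mathcal G_n'\le C\Lambda h .
\end{equation}

\emph{Step 3: the set of low density is small.} For this $n$, let
$E_n=\{y\in B:v_n(y)\le\delta\}$. On $E_n$ we have $l_n\le\log2-\Lambda$, and almost
everywhere on $A_n$ we have $l_n\ge\log(\theta/R)$. If $\Lambda\ge2\log(2R/\theta)$, these
values differ by at least $\Lambda/2$. Let $k=\lceil\operatorname{diam}(B)/\sqrt h\rceil$,
and suppose that $k\ge\Lambda^2/4$. For $y\in A_n$ and $z\in E_n$, put $y_j=y+j(z-y)/k$.
Either some increment of $l_n$ along this chain exceeds $1$ in modulus, or the
Cauchy--Schwarz inequality applies to the untruncated increments. In both cases
\[
\sum_{j=0}^{k-1}\min\bigl(|l_n(y_{j+1})-l_n(y_j)|,1\bigr)^2\ge\frac{\Lambda^2}{4k}.
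\]
For each $j$, the map $(y,z)\mapsto(y_j,(z-y)/k)$ is injective, has Jacobian $k^{-d}$, and
sends $B\times B$ into $B\times\{|w|\le\sqrt h\}$. Also $k^dh^{d/2}\le C$. Integration over
$A_n\times E_n$ therefore gives $\theta|E_n|\Lambda^2/(4k)\le Ck\,\mathcal G_n$. By
\eqref{eq:good},
\[
|E_n|\le Ck^2h/\Lambda\le C/\Lambda ,
\]
and the same holds for $E_n'$. Now fix $\Lambda\ge2\log(2R/\theta)$ so large that
$C/\Lambda\le|B|/4$, and then $h_0$ so small that $k\ge\Lambda^2/4$. Both $\mu_n$ and
$\mu_n'$ dominate $\delta m$ on $B\setminus(E_n\cup E_n')$, a set of volume at least
$|B|/2$. Hence $\|\mu_n-\mu_n'\|_{TV}\le2(1-\alpha_0)$ for a fixed $\alpha_0>0$. The
remaining transitions up to $X_{2n_0}$ cannot increase this distance.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We conclude with the argument of Hairer and Mattingly \cite{HM}. By \eqref{eq:drift}, the
kernel $T=\hP^{2n_0}$ satisfies $TV\le q_0V+b_0$. Put $\epsilon=\alpha_0/(2b_0)$,
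$W=1+\epsilon V$ and $\Sigma=V(x)+V(y)$. Then
\[
\|T(x,\cdot)-T(y,\cdot)\|_W\le
\begin{cases}
2+\frac12(1+q_0)\epsilon\Sigma&\text{if }\Sigma\ge R_0,\\
2-\alpha_0+q_0\epsilon\Sigma&\text{if }\Sigma<R_0,
\end{cases}
\]
where the second case uses Lemma \ref{lem:overlap}. Both bounds are at most
$\rho(2+\epsilon\Sigma)=\rho(W(x)+W(y))$, for some $\rho<1$ depending only on the data. Let
$\sigma$ be a signed measure of total mass zero. Integrating against the normalised product
of its positive and negative parts gives $\|\sigma T\|_W\le\rho\|\sigma\|_W$. Since
$2n_0h\le4$, this and \eqref{eq:drift} imply
\begin{equation}\label{eq:contr}
\|\sigma\hP^n\|_{V_0}\le Ce^{-\lambda nh}\|\sigma\|_{V_0}.
\end{equation}
By Banach's theorem, $T$ has a unique fixed point $\hpi$ among probability measures that
integrate $V$. As $\hpi\hP$ is also such a fixed point, $\hpi$ is invariant for $\hP$, and
\eqref{eq:drift} gives $\hpi(V)\le b_0$. Taking $\sigma=\delta_x-\hpi$ in \eqref{eq:contr}
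proves \eqref{eq:erg}, which implies uniqueness among all probability measures. Finally,
\eqref{eq:pert} follows from \eqref{eq:contr} and the identity
$\hpi-\mu=\sum_{n\ge0}(\mu\hP-\mu)\hP^n$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:mala}]
Take $V=V_0=U^p$ and $F=1$. In the range \eqref{eq:range} we have $\tau^{s+1}\le\eps_*h$,
so $\tau$ is small when $h_0$ is. Condition 1 follows from Lemma \ref{lem:kernels}(i).
Choose $pC_*\eps_*<a'<a<p\mu_*$. Lemma \ref{lem:taylor} gives
\[
PV\le V-hpU^{p-1}|\nabla U|^2+C(hU^{p-1}+h^{3/2}U^p)\le(1-ah)V+bh
\]
for small $h$ and a suitable $b$. Also $V\circ\Phi\le(1+C_*\eps_*h)^pV\le(1+a'h)V$ for
small $h$. By Lemma \ref{lem:RK}(ii), $w_\tau=1+O(\tau^{s+1})=1+O(h)$ on compact sets.
Since $\pi(K\cap\Phi^{-1}(A))=\int_{A\cap\Phi(K)}w_\tau\,d\pi$, this proves
\eqref{eq:compress}.
\end{proof}

\subsection{Comparison of the Poisson equations}

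We work in the setting of Corollary \ref{cor:mala} and in the range \eqref{eq:range}. For
$|f|\le U^p$, put $\hu=h\sum_{n\ge0}(\hP^nf-\hpi(f))$. By \eqref{eq:erg},
\begin{equation}\label{eq:poisson}
|\hu|\le CU^p,\qquad\hu-(P\hu)\circ\Phi=h\bigl(f-\hpi(f)\bigr).
\end{equation}
As in \cite{LMS,DPZ}, we obtain the bias and the variance by comparing $\hu$ with
$(-\cL)^{-1}\bar f$. The Taylor expansions used there involve high derivatives of
$(-\cL)^{-1}\bar f$, which are not controlled uniformly in $\beta$. The proof below uses
only first-order energy estimates.

\begin{prop}\label{prop:compare}
Let $g$ be measurable, with $\pi(g)=0$ and $|g|\le U^{p'}$ for a fixed $p'$. Then
\[
\bigl|\langle g,\hu\rangle-\langle g,(-\cL)^{-1}\bar f\rangle\bigr|\le C\eta .
\]
\end{prop}

\begin{proof}
\emph{Step 1: the adjoint problem for the exact splitting.} Let
$Qv=e^{h\cS}(v\circ\varphi_{-\tau})$. The operator $v\mapsto Q^nv-\pi(v)$ has norm at most
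$e^{-\lambda_0nh}$ on $L^2(\pi)$ and at most $2$ on $L^\infty$. By interpolation,
$\psi=h\sum_{n\ge0}Q^ng$ satisfies $\pi(\psi^4)\le C$. Also $\pi(\psi)=0$. Put
\[
\tpsi=\psi\circ\varphi_{-\tau},\qquad\psi_1=e^{h\cS}\tpsi=\psi-hg .
\]
By Proposition \ref{prop:known}(iii), and since the flow preserves $U$ and $\pi$,
\begin{equation}\label{eq:grad}
\int U^2|\nabla\psi_1|^2\,d\pi\le\frac Ch\Bigl(\bigl\langle e^{h\cS}(U^2)-U^2,\tpsi^2\bigr\rangle
+\bigl\langle U^2,\psi^2-\psi_1^2\bigr\rangle\Bigr)\le C .
\end{equation}
For the last inequality we used $\|e^{h\cS}(U^2)-U^2\|\le h\|\cS(U^2)\|$ and
$\psi^2-\psi_1^2=hg(2\psi-hg)$. In particular $\|\cA\psi_1\|\le C$, so that
$\|\psi_1\circ\varphi_t-\psi_1\|\le C|t|$.

\emph{Step 2: the exact splitting and the diffusion.} We show that
\begin{equation}\label{eq:trotter}
\langle\psi,f\rangle=\langle g,(-\cL)^{-1}\bar f\rangle+O(h+\tau).
\end{equation}
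For $0\le t\le h$, let $v_t=(e^{t\cS}\tpsi)\circ\varphi_{\beta(h-t)}$, so that $v_0=\psi$
and $v_h=\psi_1$. For $\zeta\in C_c^\infty$, put
$\zeta_t=\zeta\circ\varphi_{-\beta(h-t)}$. Then
\[
\frac d{dt}\langle\zeta,v_t\rangle
=\beta\langle\cA\zeta_t,e^{t\cS}\tpsi\rangle-\langle\nabla\zeta_t,\nabla e^{t\cS}\tpsi\rangle
=\langle\cL\zeta,v_t\rangle+O(\tau)\|\nabla\zeta\|\,\|\nabla e^{t\cS}\tpsi\| .
\]
The second equality follows by changing variables along the flow, whose derivative is
$I+O(\tau)$ uniformly in space. Moreover
$2\int_0^h\|\nabla e^{t\cS}\tpsi\|^2dt=\|\psi\|^2-\|\psi_1\|^2\le Ch$. With
$v_*=h^{-1}\int_0^hv_t\,dt$, averaging over $t$ gives
\[
-\langle\zeta,g\rangle=\langle\cL\zeta,v_*\rangle+O(\tau)\|\nabla\zeta\| .
\]
By Proposition \ref{prop:known}(ii) this extends to $\zeta=(-\cL)^{-1}\bar f$, for which
$\|\nabla\zeta\|\le C$. Thus
$\langle g,(-\cL)^{-1}\bar f\rangle=\langle\bar f,v_*\rangle+O(\tau)$. The spectral theorem
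gives $\|(e^{t\cS}-e^{h\cS})\tpsi\|\le\|(I-e^{h\cS})\tpsi\|$. Together with Step 1, this
yields
\[
\|v_t-\psi_1\|\le\|\tpsi-\psi_1\|+C\tau\le h\|g\|+C\tau .
\]
Hence $\|v_*-\psi\|\le C(h+\tau)$, and \eqref{eq:trotter} follows.

\emph{Step 3: an energy bound for $\hu$.} We use the notation of Lemma \ref{lem:kernels},
and write $Du(x,y)=u(y)-u(x)$. Lemma \ref{lem:RK}(ii) gives
$\|(P\hu)\circ\Phi\|^2=\|P\hu\|^2+O(\tau^{s+1})$. By \eqref{eq:poisson}, therefore,
\[
Ch\ge\|\hu\|^2-\|P\hu\|^2
\ge\frac12\iint(D\hu)^2\int\frac{k_P(z,x)k_P(z,y)}{\pi(z)}\,dz\,dx\,dy .
\]
Let $(x,y)\in\Omega$, and let $z$ be within $\sqrt h$ of $(x+y)/2$. Then
$k_P(z,x)\ge c\,k(z,x)$ and $k_P(z,y)\ge c\,k(z,y)$, while
$G(z-x)G(z-y)\ge ch^{-d/2}G(x-y)$. So the inner integral is at least $c\,k(x,y)$ on
$\Omega$. Using Lemma \ref{lem:kernels}(i) on $\Omega$ and (ii) on its complement, we obtain
\begin{equation}\label{eq:energy}
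\iint_\Omega(D\hu)^2k\le Ch,\qquad\|e_{\hu}\|^2=\iint(D\hu)^2k_q\le Ch .
\end{equation}

\emph{Step 4: the numerical scheme and the exact splitting.} From $hg=\psi-\psi_1$,
$\pi(\psi)=0$ and \eqref{eq:poisson} we get
$h\langle g,\hu\rangle-h\langle\psi,f\rangle=T_1+T_2$, where
\[
T_1=\langle\tpsi,(P-e^{h\cS})\hu\rangle,\qquad
T_2=\langle\psi,(P\hu)\circ\Phi-(P\hu)\circ\varphi_\tau\rangle .
\]
In view of \eqref{eq:trotter}, it remains to show that $|T_1|+|T_2|\le C(h^2+\tau^{s+1})$.

By reversibility, $T_1=-\frac12\iint D\tpsi\,D\hu\,(k_P-k_S)$. The integral over
$\Omega^c$ is $O(h^2)$, by the Cauchy--Schwarz inequality, the bound $\|\tpsi\|\le C$ and
Lemma \ref{lem:kernels}(ii). On $\Omega$ we have $|k_P-k_S|\le Ch\omega k$. So by
\eqref{eq:energy},
\[
|T_1|\le Ch^2+Ch^{3/2}\Bigl(\iint_\Omega\omega^2(D\tpsi)^2k\Bigr)^{1/2}.
\]
Write $\tpsi=h\,g\circ\varphi_{-\tau}+\psi_2$, where $\psi_2=\psi_1\circ\varphi_{-\tau}$.
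The first summand contributes $O(h^2)$ to the last integral. For $(x,y)\in\Omega$ and
$z=x+t(y-x)$ with $0\le t\le1$, both $|U(z)-U(x)|$ and $|U(z)-U(y)|$ are at most
$C\sqrt h\,\omega\le C$. Hence $k(x,y)\le C\pi(z)G(x-y)$. Also
$\omega\le CU(z)(1+|x-y|^2/h)$ and
$(D\psi_2)^2\le|x-y|^2\int_0^1|\nabla\psi_2(z)|^2dt$. The change of variables
$(x,y)\mapsto(z,y-x)$ and \eqref{eq:grad} now give
\[
\iint_\Omega\omega^2(D\psi_2)^2k\le Ch\int U^2|\nabla\psi_2|^2\,d\pi\le Ch .
\]
Thus $|T_1|\le Ch^2$.

For $T_2$, let $\Phi^t=(1-t)\varphi_\tau+t\Phi$ and write $P\hu=E\hu+(P\hu-E\hu)$. Lemmas
\ref{lem:kernels}(iii) and \ref{lem:RK}(i) give
\[
|T_2|\le C\bigl(h^{3/2}+\tau^{s+1}h^{-1/2}\bigr)
\sup_{0\le t\le1}\int|\psi|\,U^{C}\,(e_{\hu}\circ\Phi^t)\,d\pi .
\]
By the Cauchy--Schwarz inequality, the square of the last integral is at most
\[
\int\psi^2U^{2C}e^{U\circ\Phi^t-U}\,d\pi\;\int(e_{\hu}^2\,\pi)\circ\Phi^t\,dx .
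\]
The first factor is bounded for small $h$, since $\pi(\psi^4)\le C$ and
$U\circ\Phi^t-U\le ChU$. The second is at most $C\|e_{\hu}\|^2\le Ch$, by a change of
variables and \eqref{eq:energy}. Hence $|T_2|\le C(h^2+\tau^{s+1})$.
\end{proof}

\subsection{Asymptotic bias of the splitting scheme}

\begin{proof}[Proof of Theorem \ref{thm:bias}]
By \eqref{eq:order}, Lemma \ref{lem:RK}(ii) and Taylor's theorem,
$\|\Phi_\#\pi-\pi-\tau^{r+1}g_r\pi\|_{U^p}\le C\tau^{r+2}$. The kernel $P$ fixes $\pi$ and
is bounded in this norm. It sends $g_r\pi$ to $(Pg_r)\pi$, and $|Pg_r-g_r|\le ChU^C$ by
Lemma \ref{lem:taylor}. Since $\pi\hP=(\Phi_\#\pi)P$, we obtain
\[
\|\pi\hP-\pi-\tau^{r+1}g_r\pi\|_{U^p}\le C\tau^{r+1}(h+\tau).
\]
The first claim is now \eqref{eq:pert} with $\mu=\pi$. Integrating \eqref{eq:poisson}
against $\pi$ gives
\[
\hpi(f)-\pi(f)=h^{-1}(\pi\hP-\pi)(\hu)=\eps_r\bigl(\langle g_r,\hu\rangle+O(h+\tau)\bigr).
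\]
Proposition \ref{prop:compare}, applied to a fixed multiple of $g_r$, yields
\eqref{eq:biasexp}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:symp}]
Here $\tau\le h^\delta$. Fix an integer $N\ge r+1/\delta$, so that $\tau^{N+2}\le h\tau^r$.
We use two standard facts about symplectic Runge--Kutta methods
\cite[Sections VI.4, IX.3 and IX.9]{HLW}. First, $\Phi_\tau$ preserves volume. Second,
there is a truncated modified Hamiltonian
\[
\tU=U+\sum_{j=r}^N\tau^jU_j
\]
such that $\tU(\Phi_\tau(x))-\tU(x)=O(\tau^{N+2})$ for each $x$. Each $U_j$ is a linear
combination of elementary Hamiltonians. These are contractions by $J$ of $j+1$ derivative
tensors of $U$ whose orders sum to $2j$. Both facts are usually stated for the canonical
matrix $J$. A linear change of variables brings any skew-symmetric $J$ to the direct sum of
a canonical block and a zero block. The coordinates of the zero block are constant
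parameters, so both facts hold for every $J$.

By \eqref{eq:symbol} and the form of $U_j$, we have $|\nabla^kU_j|\le CU^{1-k/2}$ for each
$k$. By the chain rule and Lemma \ref{lem:RK}(i), each $\tau$-derivative of
$\tU\circ\Phi_\tau-\tU$ is then bounded by $CU$. Taylor's theorem gives
\begin{equation}\label{eq:mod}
|\tU\circ\Phi-\tU|\le C\tau^{N+2}U\le Ch\tau^rU .
\end{equation}

We verify Assumptions \ref{ass:main} with $V_0=U^p$, $V=(2\tU)^p$ and $F=e^{U-\tU}$.
Condition 1 holds as before. For small $h_0$ we have $U^p\le V\le3^pU^p$, and
$\nabla U\cdot\nabla V\ge\frac12p\mu_*V$ outside a fixed ball. Lemma \ref{lem:taylor} and
\eqref{eq:mod} then give condition 2 with $a=p\mu_*/3$ and $a'=p\mu_*/4$. Next,
$|\nabla F|+|\nabla^2F|\le C\tau^rUe^{U/4}$ for small $\tau$, so Lemma \ref{lem:taylor}
gives
\begin{equation}\label{eq:PF}
|PF-F|\le Ch\tau^rU^2e^{U/2}.
\end{equation}
The same lemma shows that $P(FV)-FV=O(h)$ on compact sets. The measure $m=F\pi$ is
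proportional to $e^{-\tU}dx$, and $\Phi$ preserves volume. Hence, by \eqref{eq:mod},
\begin{equation}\label{eq:mpush}
\Bigl|\log\frac{d\Phi_\#m}{dm}\Bigr|=|\tU-\tU\circ\Phi^{-1}|\le Ch\tau^rU .
\end{equation}
This implies \eqref{eq:compress}, so Theorem \ref{thm:main} applies.

Let $\widetilde\pi=m/m(\R^d)$. Since $|\tU-U|\le C\tau^rU$, we have
$\|\widetilde\pi-\pi\|_{U^p}\le C\tau^r$. In the decomposition
\[
\widetilde\pi\hP-\widetilde\pi
=(\Phi_\#\widetilde\pi-\widetilde\pi)P+(\widetilde\pi P-\widetilde\pi),
\]
both terms have $U^p$-norm at most $Ch\tau^r$, by \eqref{eq:mpush} and \eqref{eq:PF}
respectively. Thus \eqref{eq:pert} gives $\|\hpi-\widetilde\pi\|_{U^p}\le C\tau^r$, and the
triangle inequality completes the proof.
\end{proof}

\subsection{Asymptotic variance of the splitting scheme}

\begin{proof}[Proof of Theorem \ref{thm:var}]
Decrease $h_0$ so that Corollary \ref{cor:mala} and Theorem \ref{thm:bias}, with $r=s$,
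also hold for the exponent $2p$. Put $\widehat f=f-\hpi(f)$. By \eqref{eq:erg} the
stationary covariances are summable, and
\[
\widehat\sigma^2(f)=2\hpi(\widehat f\,\hu)-h\,\hpi(\widehat f^{\,2}).
\]
Since $\|\hpi-\pi\|_{U^{2p}}\le C\eps_s$, the right side equals
$2\langle\bar f,\hu\rangle+O(h+\eps_s)$. It remains to apply Proposition
\ref{prop:compare} to a fixed multiple of $\bar f$.
\end{proof}

\section{Discussion}\label{sec:disc}

The convergence rate of the splitting scheme can be bounded using only how much the
deterministic step raises a Lyapunov function and how much it compresses a reference
measure. The distance it moves points plays no role. This allows the drift to grow as the
step size shrinks, and explains the advantage of methods with a modified energy.

Several questions remain open. Our constants depend on the dimension and on the target, and
we have not tracked this dependence. Theorem \ref{thm:main} applies to other Metropolis
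kernels and other tails once condition 2 is known, but we have verified that condition only
for MALA with potentials of quadratic growth. Theorem \ref{thm:var} bounds the error in the
variance without identifying its leading coefficient, which \cite{DPZ} gives on the torus
for fixed $\beta$. Finally, we have no estimate of $\widehat\sigma^2(f)-\sigma_\beta^2(f)$
in the part of the range of Theorem \ref{thm:symp} where $\beta^{r+1}h^r$ is large. There
the modified drift $\beta J\nabla\tU$ is no longer close to $\beta J\nabla U$.

\appendix

\section{Estimates for the reversible dynamics}

Let Assumptions \ref{ass:U} hold and let $h$ be small. The MALA proposal is $y=x+\zeta$,
where $\zeta=-h\nabla U(x)+\sqrt{2h}\,\xi$ and $\xi$ is standard normal. It has density
$q(x,y)$, and it is accepted with probability $\alpha=\min(1,e^{-\Xi})$, where
\begin{equation}\label{eq:Xi}
\Xi=U(y)-U(x)-\tfrac12\zeta\cdot\bigl(\nabla U(x)+\nabla U(y)\bigr)
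+\tfrac h4\bigl(|\nabla U(y)|^2-|\nabla U(x)|^2\bigr).
\end{equation}
The bound on $\Xi$ in the next proof is a variant of \cite[Lemma 5]{DM}.

\begin{lemma}\label{lem:taylor}
Let $j\ge1$ and $\vartheta\in[0,1]$. If $u\in C^2$ satisfies
$|\nabla^ku|\le U^{j-k/2}e^{\vartheta U}$ for $k=1,2$, then
\[
|Pu-u+h\nabla U\cdot\nabla u|\le C\bigl(hU^{j-1}+h^{3/2}U^j\bigr)e^{2\vartheta U}.
\]
\end{lemma}

\begin{proof}
Put $H_t=\nabla^2U(x+t\zeta)$ and $H=\int_0^1H_t\,dt$. Substituting
$\nabla U(y)=\nabla U(x)+H\zeta$ and $h\nabla U(x)=\sqrt{2h}\,\xi-\zeta$ in \eqref{eq:Xi}
gives
\[
\Xi=-\int_0^1t\,\zeta\cdot H_t\zeta\,dt+\sqrt{h/2}\;\xi\cdot H\zeta+\tfrac h4|H\zeta|^2 .
\]
Suppose first that the segment $[x,y]$ avoids the ball of Assumptions \ref{ass:U}. Then the
first term is at most $-m_0|\zeta|^2/2$, and Young's inequality gives $\Xi\le Ch|\xi|^2$.
Otherwise $|\nabla U(x)|\le C(1+|\zeta|)$, so that $|\zeta|\le C\sqrt h(1+|\xi|)$. In both
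cases $1-\alpha\le\Xi_+\le Ch(1+|\xi|^2)$, uniformly in $x$. Now write
\[
Pu(x)-u(x)=\mathbb E[u(y)-u(x)]-\mathbb E\bigl[(1-\alpha)(u(y)-u(x))\bigr].
\]
We have $|\zeta|\le C(hU(x)^{1/2}+\sqrt h|\xi|)$, and $U\le2U(x)+Ch|\xi|^2$ on $[x,y]$. By
Taylor's theorem, the first expectation is
$-h\nabla U\cdot\nabla u+O\bigl((h+h^2U)U^{j-1}e^{2\vartheta U}\bigr)$. The second is
$O(h^{3/2}U^je^{2\vartheta U})$.
\end{proof}

Define
\[
k(x,y)=\sqrt{\pi(x)\pi(y)}\,G(x-y),\qquad
\omega=1+|x|^2+|y|^2+\frac{|x-y|^2}h,\qquad\Omega=\{\omega\le h^{-1/2}\}.
\]
Let $k_q(x,y)=\pi(x)q(x,y)$ and $k_P(x,y)=\min(k_q(x,y),k_q(y,x))$. Thus $k_P$ is the
density of $\pi(dx)P(x,dy)$ off the diagonal. Let $k_S$ be the density of
$\pi(dx)e^{h\cS}(x,dy)$. For measurable $u$ of polynomial growth, put
\[
Eu(x)=\int u(y)q(x,y)\,dy,\qquad
e_u(x)=\Bigl(\int\bigl(u(y)-u(x)\bigr)^2q(x,y)\,dy\Bigr)^{1/2}.
\]

\begin{lemma}\label{lem:kernels}
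Let $k_\bullet$ be any of $k$, $k_q$, $k_P$ and $k_S$.
\begin{enumerate}
\item[(i)] $e^{-Ch\omega}k\le k_\bullet\le e^{Ch\omega}k$.
\item[(ii)] For all $j,N\ge0$, $\iint\omega^jk_\bullet\le C_j$ and
$\iint_{\Omega^c}\omega^jk_\bullet\le C_{j,N}h^N$.
\item[(iii)] $|Pu-Eu|\le Ch^{3/2}U^Ce_u$ and $|\nabla Eu|\le Ch^{-1/2}e_u$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have
$q(x,y)=G(x-y)\exp\bigl(-\frac12\zeta\cdot\nabla U(x)-\frac h4|\nabla U(x)|^2\bigr)$ and
$\zeta\cdot\nabla U(x)=U(y)-U(x)+O(|\zeta|^2)$. This proves (i) for $k_q$, and hence for
$k_P$. For $k_S$, use Proposition \ref{prop:known}(iv) and the bounds
$-C\le\Upsilon\le CU$. They give $k_S\le e^{Ch}k$, and Jensen's inequality gives the lower
bound.

The moments in (ii) are bounded because $k_P\le k_q$ and
$k_S\le Ck\le C(\pi(x)+\pi(y))G(x-y)$. The second estimate follows from
$\one_{\Omega^c}\le h^N\omega^{2N}$.

The first three terms of \eqref{eq:Xi} form the error of the trapezoidal rule, which is at
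most $C|\zeta|^3\omega^C$. The last term is at most $Ch|\zeta|\,\omega^{1/2}$ in modulus.
Hence $1-\alpha\le Ch^{3/2}\omega^C$. Part (iii) now follows by applying the
Cauchy--Schwarz inequality to
\[
Eu-Pu=\mathbb E\bigl[(1-\alpha)(u(y)-u(x))\bigr],\qquad
\nabla Eu=\frac{I-h\nabla^2U}{\sqrt{2h}}\;\mathbb E\bigl[\xi\,(u(y)-u(x))\bigr].\qedhere
\]
\end{proof}

\section{Estimates for the nonreversible flow}

\begin{lemma}\label{lem:RK}
Under Assumptions \ref{ass:U} and \ref{ass:RK} there is $\tau_0>0$ such that the following
hold for $0\le\tau\le\tau_0$.
\begin{enumerate}
\item[(i)] $|\Phi_\tau-\varphi_\tau|\le C\tau^{s+1}U^{1/2}$. For $0\le t\le1$, the map
$\Phi^t=(1-t)\varphi_\tau+t\Phi_\tau$ is a diffeomorphism with
$|\nabla\Phi^t-I|\le\frac12$ and $|U\circ\Phi^t-U|\le C\tau^{s+1}U$. If the bound on
$\nabla^k\gamma$ holds for every $k$, then $|\partial_\tau^k\Phi_\tau|\le C_kU^{1/2}$ for
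every $k$.
\item[(ii)] For every $k\ge1$, $|\partial_\tau^kw_\tau|\le C_kU^{C_k}e^{U/2}$. The function
$\partial_\tau^kw_\tau|_{\tau=0}$ has mean zero under $\pi$, grows at most polynomially
together with its derivatives, and vanishes if $k\le s$.
\end{enumerate}
\end{lemma}

\begin{proof}
The method is $\Phi_\tau(x)=x+\tau\sum_ib_i\gamma(Y_i)$, where
$Y_i=x+\tau\sum_ja_{ij}\gamma(Y_j)$. Since $\gamma$ is Lipschitz, the stage equations have
a unique solution for small $\tau$. It is smooth in $(\tau,x)$ and satisfies
$|Y_i-x|\le C\tau U^{1/2}$ and $\nabla Y_i=I+O(\tau)$. In particular $U(Y_i)$ is comparable
to $U(x)$, and $\nabla\Phi_\tau=I+O(\tau)$. The same estimates hold for $\varphi_\tau$, so
each $\Phi^t$ is a diffeomorphism. Repeated implicit differentiation shows that every
derivative of $\Phi_\tau$ and $\Phi_\tau^{-1}$ in $(\tau,x)$ grows at most polynomially in
$x$, uniformly in $\tau$.

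We claim that $|\partial_\tau^kY_i|+|\partial_\tau^k\gamma(Y_i)|\le CU^{1/2}$ for
$k\le s$. The derivative $\partial_\tau^k\gamma(Y_i)$ is the sum of
$\nabla\gamma(Y_i)\,\partial_\tau^kY_i$ and of terms
$\nabla^j\gamma(Y_i)(\partial_\tau^{k_1}Y_i,\dots,\partial_\tau^{k_j}Y_i)$ with $j\le k$
and all $k_l<k$. By induction, each of these terms is
$O(U^{(1-j)/2}U^{j/2})=O(U^{1/2})$. In the stage equations differentiated $k$ times, the
highest derivatives on the right carry a factor $\tau$ and can be absorbed on the left.
This proves the claim, and the last assertion of (i). Differentiating
$\partial_t\varphi_t=\gamma(\varphi_t)$ gives the same bounds for the flow.

By the order conditions, the functions $\sum_ib_i\gamma(Y_i)$ and
$\int_0^1\gamma(\varphi_{t\tau})\,dt$ have the same $\tau$-derivatives at $0$ up to order
$s-1$. Their difference is $(\Phi_\tau-\varphi_\tau)/\tau$, so Taylor's theorem gives the
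first bound in (i). The bound on $U\circ\Phi^t-U$ follows from $U\circ\varphi_\tau=U$ and
$|\nabla U|\le CU^{1/2}$.

For (ii), we have $w_\tau=e^{U-U\circ\Phi_\tau^{-1}}\det\nabla(\Phi_\tau^{-1})$. The
exponent vanishes at $\tau=0$ and is at most $U/2$ for small $\tau$, which gives the growth
bounds. Differentiating $\pi(w_\tau)=1$ shows that the means are zero. Finally, for
$u\in C_c^\infty$,
\[
\int u\,(w_\tau-1)\,d\pi=\int(u\circ\Phi_\tau-u\circ\varphi_\tau)\,d\pi=O(\tau^{s+1}),
\]
so the derivatives of orders $1,\dots,s$ vanish at $\tau=0$.
\end{proof}

\end{document}
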